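# The Critical Step Size of NoLips for Powers of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex composite problems that are $L$-smooth relative to a reference function $h$, the standard analysis of the NoLips algorithm allows step sizes below $(1+\alpha(h))/L$, where $\alpha(h)$ is the symmetry coefficient. Nilsson and Giselsson showed that $\|\cdot\|_2^p$ and $\|\cdot\|_p^p$ have the same symmetry coefficient, asymptotic to $1/(2p)$. For $p\ge2$, we determine up to absolute constants how far beyond $1/L$ a constant step size can actually go. For $\|\cdot\|_2^p$, in every dimension $n\ge2$, the threshold for convergence is $(1+\Theta(p^{-1/4}))/L$. For $\|\cdot\|_p^p$, in dimension $n\ge2\lceil p\rceil+2$, it is $(1+\Theta(p^{-1}))/L$. The obstructions are periodic orbits on problems with polyhedral constraints. In particular, the symmetry coefficient does not determine even the order of the available improvement over $1/L$.

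## 1 Introduction

Relative smoothness [1, 8] extends the proximal gradient method to objectives whose curvature is controlled by a reference function $h$. The resulting algorithm is known as NoLips. Powers of the Euclidean norm are basic reference functions, since they model polynomial growth of the Hessian [8]. Bauschke, Bolte and Teboulle [1] analyzed NoLips for step sizes below $(1+\alpha(h))/L$, where $\alpha(h)\in[0,1]$ is the *symmetry coefficient*.

Kindermann [7] proved that this coefficient is positive for $\|\cdot\|_2^p$ and $\|\cdot\|_p^p$. Nilsson and Giselsson [9] computed it. They showed, in every dimension, that
$$\alpha(\|\cdot\|_2^p)=\alpha(\|\cdot\|_p^p)=\alpha(|\cdot|^p)>\frac1{2p}\qquad(p\ge2),$$
with asymptotic equality as $p\to\infty$. Their estimate of the coefficient is therefore asymptotically sharp. This leaves open how much the resulting step size bound can be improved.

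Normalize $L=1$, and let $\gamma^\star(h)$ be the *critical step size*, below which NoLips converges on every convex composite problem that has a solution. Our **main contributions** are the following, for $p\ge2$.

- **C1** In Theorem 3.1 we construct, for large $p$ and $h=\|\cdot\|_2^p$, a problem over a polygon on which NoLips is periodic with step size $1+O(p^{-1/4})$.
- **C2** In Theorem 4.1 we prove convergence for $h=\|\cdot\|_2^p$ with all step sizes up to $1+cp^{-1/4}$, where $c>0$ is absolute. Hence $\gamma^\star(\|\cdot\|_2^p)-1$ has order $p^{-1/4}$ in every dimension $n\ge2$.
- **C3** In Theorem 5.1 we show that $\gamma^\star(\|\cdot\|_p^p)-1$ has order $1/p$ when $n\ge2\lceil p\rceil+2$. Here the bound of [9] can be improved at most in its constant.

| $h$ | dimension | $\alpha(h)$, from [9] | $\gamma^\star(h)-1$ |
|---|---|---|---|
| $\lvert\cdot\rvert^p$ | $n=1$ | $\sim1/(2p)$ | $1$ (Remark 2.1) |
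| $\lVert\cdot\rVert_2^p$ | $n\ge2$ | $\sim1/(2p)$ | $\Theta(p^{-1/4})$ |
| $\lVert\cdot\rVert_p^p$ | $n\ge2\lceil p\rceil+2$ | $\sim1/(2p)$ | $\Theta(p^{-1})$ |

**Table 1:** Three reference functions with equal symmetry coefficients.

These results concern the order in $p$, and the constants are not optimized. Both periodic examples use a constraint. We do not determine the threshold for unconstrained smooth problems or for $1<p<2$.

Earlier negative results for Bregman methods address different questions. Dragomir, Taylor, d'Aspremont and Bolte [4] proved that the $O(1/k)$ rate is optimal, and Bolte and Pauwels [2] constructed a nonconvergent mirror descent sequence. In both works the reference function is part of the construction, whereas here it is prescribed. Periodic orbits are used systematically as counterexamples in [5, 6], and Section 5 uses the idea of a symmetric cycle found in [6]. Ou, Latafat and Themelis [10] use the asymmetry of individual steps to choose adaptive step sizes. We use the same quantity to analyze a fixed step size.

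### 1.1 Outline

Section 2 collects the basic inequalities and a convergence criterion. Section 3 contains the example in **C1**. Section 4 proves **C2** by showing that strongly asymmetric steps occur only at geometrically decreasing scales. Section 5 proves **C3**.

### 1.2 Notation and Definitions

We write $|x|=\|x\|_2$ and $t_+=\max\{t,0\}$. Throughout, $p\ge2$ and $h$ is $\frac1p\|\cdot\|_2^p$ or $\frac1p\|\cdot\|_p^p$ on $\mathbb R^n$. For differentiable $\varphi$, let
$$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$
We abbreviate $D=D_h$ and put
$$J(x,y)=D(x,y)+D(y,x)=\langle\nabla h(y)-\nabla h(x),y-x\rangle,\qquad \alpha(h)=\inf_{x\ne y}\frac{D(x,y)}{D(y,x)}.$$

A pair $(f,g)$ is *admissible* if $f:\mathbb R^n\to\mathbb R$ is differentiable, $f$ and $h-f$ are convex, $g$ is proper, closed and convex, and $F=f+g$ has a minimizer. NoLips with step size $\gamma>0$ is the iteration
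$$x_{k+1}=\operatorname*{argmin}_x\ \bigl\{g(x)+\langle\nabla f(x_k),x\rangle+\gamma^{-1}D(x,x_k)\bigr\}.$$
Thus $x\to y$ is a step of NoLips if and only if
$$\nabla h(x)-\nabla h(y)-\gamma\nabla f(x)\in\gamma\,\partial g(y).\tag{1}$$
*Step $k$* is the step $x_k\to x_{k+1}$. After discarding one iterate, we may assume that $x_0\in\operatorname{dom}g$.

The *critical step size* $\gamma^\star(h)$ is the supremum of all $\bar\gamma$ such that $(x_k)$ converges to a minimizer of $F$ for every $\gamma\in(0,\bar\gamma)$, every admissible pair and every $x_0$. It is unchanged when $h$ is multiplied by a positive constant. If $Lh-f$ is convex instead of $h-f$, the corresponding threshold is $\gamma^\star(h)/L$.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C>0$, and $A\asymp B$ if also $B\lesssim A$. The constants in $O(\cdot)$ are absolute as well.

## 2 Preliminaries

The first two propositions follow the analysis in [1].

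**Proposition 2.1:** *For every step $x\to y$ and every $z\in\operatorname{dom}g$,*
$$\begin{aligned}\gamma\bigl(F(y)-F(z)+D_f(z,x)\bigr)&\le\langle\nabla h(y)-\nabla h(x),z-x\rangle+(\gamma-1)D(y,x)-D(x,y)\\&=D(z,x)-D(z,y)+(\gamma-1)D(y,x).\end{aligned}\tag{2}$$
*In particular,*
$$\gamma\bigl(F(y)-F(x)\bigr)\le(\gamma-1)D(y,x)-D(x,y).\tag{3}$$

*Proof.* By (1),
$$\gamma\bigl(g(y)-g(z)\bigr)\le\langle\nabla h(y)-\nabla h(x)+\gamma\nabla f(x),z-y\rangle.\tag{4}$$
Add $\gamma$ times the identity $f(y)-f(z)+D_f(z,x)=\langle\nabla f(x),y-z\rangle+D_f(y,x)$, and use $D_f\le D$. The equality in (2) follows by expanding the definitions. ∎

**Proposition 2.2:** *If $\gamma\le1$ or $\sum_kD(x_{k+1},x_k)<\infty$, then $(x_k)$ converges to a minimizer and $\sum_k(F(x_k)-\min F)<\infty$. These conclusions hold whenever $\gamma<1+\alpha(h)$. Moreover, $\gamma^\star(h)\le2$.*

*Proof.* Let $z$ be a minimizer. By (2), the sequence $D(z,x_k)$ converges and the objective gaps are summable. Since $D(z,\cdot)$ is coercive, $(x_k)$ is bounded. Any cluster point $\bar x$ is a minimizer, because $F$ is closed. Then $D(\bar x,x_k)$ converges, necessarily to zero, and strict convexity gives $x_k\to\bar x$.

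If $1<\gamma<1+\alpha(h)$, summing (3) shows that $\sum_kD(x_{k+1},x_k)<\infty$. Finally, $f=h$, $g=0$ and $\gamma=2$ give $x_{k+1}=-x_k$. ∎

We also need a form of cocoercivity. For a related inequality, see [3, Lemma 3].

**Lemma 2.1:** *Let $f$ and $h-f$ be convex, and let $W=\nabla f(y)-\nabla f(x)$. For all $v\in\mathbb R^n$,*
$$\langle W,v\rangle^2\le\langle W,y-x\rangle\int_0^1\langle\nabla^2h(x+t(y-x))v,v\rangle\,dt.$$

*Proof.* If $f$ is twice continuously differentiable, apply the Cauchy–Schwarz inequality for the positive semidefinite matrix $\int_0^1\nabla^2f(x+t(y-x))\,dt$, and use $\nabla^2f\preceq\nabla^2h$. In general, mollify $f$ and $h$ and pass to the limit. ∎

**Remark 2.1:** If $n=1$, then $\gamma^\star(h)=2$. In the variable $u=h'(x)$, the forward map $u\mapsto u-\gamma f'(x)$ has difference quotients in $[1-\gamma,1]$. The backward map $h'\circ(h'+\gamma\partial g)^{-1}$ has difference quotients in $[0,1]$. For $\gamma<2$ their composition is an averaged map of $\mathbb R$, so its iterates converge to a fixed point.

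## 3 A Periodic Orbit for $\|\cdot\|_2^p$

In this section $h=\frac1p|\cdot|^p$. The dual iterates $\nabla h(x_k)$ of our example move almost along a straight line until they enter a thin sector. There the objective has the same curvature as $h$, and the next step overshoots past the origin. The constraint then returns the iterate to its starting point.

We first construct a function that agrees with $h$ on the sector and has a very small gradient a short angle away. It is based on the classical representation of $|x|^p$ as an average of functions of one variable.

**Lemma 3.1:** *Let $p>2$, $S>0$ and $\theta_0\in(0,\pi/2)$. Let $Z\subset\mathbb R^2$ be the sector of points with $|x|^{p-1}\le S$ and polar angle in $[0,\theta_0]$. There is a differentiable function $f_0$ such that $f_0$ and $h-f_0$ are convex and:*

*(i) $\nabla f_0=\nabla h$ on $Z$.*

*(ii) If $0<|x|^{p-1}\le S$ and $x$ has polar angle $\theta_0+y/\sqrt{p-1}\in(\theta_0,\pi/2]$, then $|\nabla f_0(x)|\le2Se^{-y^2/8}$. The component of $\nabla f_0(x)$ orthogonal to $x$ has length at most $S(1+y)e^{-y^2/8}/\sqrt{p-1}$.*

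*For $n>2$, the function extends to $\mathbb R^n$ with both convexity properties, and with the same gradient at points of $\mathbb R^2\times\{0\}$.*

*Proof.* Let $\mu$ be the rotation-invariant measure on the unit circle for which $|x|^p=\int\langle x,\omega\rangle_+^p\,d\mu(\omega)$. Put $\sigma(\omega)=\max_{z\in Z}\langle z,\omega\rangle\ge0$ and
$$f_0(x)=\int\!\!\int_0^{\langle x,\omega\rangle_+}\min\{t,\sigma(\omega)\}^{p-1}\,dt\,d\mu(\omega).$$
Both $\min\{t,\sigma\}^{p-1}$ and $t^{p-1}-\min\{t,\sigma\}^{p-1}$ are nonnegative and nondecreasing in $t\ge0$. Hence $f_0$ and $h-f_0$ are convex. Moreover,
$$\nabla f_0(x)=\int\min\{\langle x,\omega\rangle_+,\sigma(\omega)\}^{p-1}\omega\,d\mu(\omega),$$
which proves (i).

For (ii), put $\phi=y/\sqrt{p-1}$ and $R=S^{1/(p-1)}$. Let $\hat z$, $m$ and $\hat x$ be the unit vectors with polar angles $\theta_0$, $\theta_0+\phi/2$ and $\theta_0+\phi$. We claim that
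$$\min\{\langle x,\omega\rangle_+,\sigma(\omega)\}\le R\,\bigl\langle\tfrac12(\hat x+\hat z),\omega\bigr\rangle_+=R\cos(\phi/2)\langle m,\omega\rangle_+.$$
This is clear if $\langle\hat x,\omega\rangle\le\langle\hat z,\omega\rangle_+$. Otherwise, the polar angle of $\omega$ lies in $(\theta_0,\pi)$, so $\sigma(\omega)=R\langle\hat z,\omega\rangle_+$, and the claim follows again.

Let $I_j=\int\langle m,\omega\rangle_+^j\,d\mu$. Then $I_p=1$, and Wallis' recurrence gives $I_{p-2}=p/(p-1)$. Thus $I_{p-1}\le2$, and by Cauchy–Schwarz,
$$\int\langle m,\omega\rangle_+^{p-1}|\langle m^\perp,\omega\rangle|\,d\mu\le\sqrt{I_p(I_{p-2}-I_p)}=\frac1{\sqrt{p-1}}.$$
Now (ii) follows from $\cos(\phi/2)\le e^{-\phi^2/8}$ and $|\langle\hat x^\perp,\omega\rangle|\le|\langle m^\perp,\omega\rangle|+\phi/2$.

For $n>2$, use the same formula with $\mu$ on the unit sphere of $\mathbb R^n$. For planar $x$, the inner integral depends only on the planar projection of $\omega$ and is positively homogeneous of degree $p$ in it. The restriction to the plane is therefore the function above. By reflection symmetry, the gradient at a planar point lies in the plane. ∎

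**Theorem 3.1:** *Let $n\ge2$, let $N\ge4$ be an integer, and suppose that $p\ge1+10^4N^4$. For every $\gamma\in[1+3/N,2]$ there is an admissible pair, with $g$ the indicator function of a polygon, on which NoLips has an orbit of period $N+1$.*

*Proof.* By the last part of Lemma 3.1, it suffices to take $n=2$. Apply the lemma with $S=2N$ and $\cot\theta_0=N-\frac12$, and let $f=f_0-\gamma^{-1}\langle(1,0),\cdot\rangle$. Define $x_0,\dots,x_N$ through $u_k=\nabla h(x_k)$ by
$$u_0=(0,1),\qquad u_{k+1}=u_k+(1,0)-v_k,\qquad v_k=\gamma\nabla f_0(x_k).$$
Put $\varepsilon_k=e^{-20(N-k+1)}$. We show by induction that $u_k=b_k(\tau_k,1)$ with
$$|b_k-1|\le\varepsilon_k,\qquad|\tau_k-k|\le4\varepsilon_k.\tag{5}$$
These bounds imply $|u_k|\le2N$. They hold for $k=0$, with $\tau_0=0$.

Suppose that (5) holds for some $k<N$, and let $m=N-k$. The polar angle of $x_k$ is at most $\pi/2$, and it exceeds $\theta_0$ by at least
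$$\frac{N-\frac12-\tau_k}{1+(N-\frac12)^2}\ge\frac m{4N^2}.$$
Hence Lemma 3.1(ii) applies with $y\ge25m$. In this range, $(1+y)e^{-y^2/8}\le e^{-25m}$. So $|v_k|\le8Ne^{-25m}$, and the component of $v_k$ orthogonal to $u_k$ has length at most $e^{-25m}/(2N)$. In particular, $|\det(v_k,u_k)|\le e^{-25m}$.

The sine of the polar angle of $x_k$ is at most $2/(k+1)$, and $N\le(k+1)m$. The second coordinate of $v_k$ is therefore at most $17me^{-25m}$ in absolute value. This gives $|b_{k+1}-1|\le\varepsilon_{k+1}$. Also,
$$\tau_{k+1}-\tau_k=\frac{b_k-\det(v_k,u_k)}{b_kb_{k+1}}$$
differs from $1$ by at most $3\varepsilon_{k+1}$. This completes the induction.

Let $g$ be the indicator function of $P=\operatorname{conv}\{x_0,\dots,x_N\}$. Then $(f,g)$ is admissible, and $x_k\to x_{k+1}$ satisfies (1) for $k<N$. The points are distinct, lie in the nonnegative quadrant and have norm at least $1$. Hence
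$$P\subset\{(s,t)\mid s\ge0,\ s+t\ge1\},$$
and both inequalities are active at $x_0=(0,1)$.

By (5), $x_N\in Z$. Therefore
$$u_N-u_0-\gamma\nabla f(x_N)=-\bigl(1+(\gamma-1)b_N\bigr)(1,1)-\bigl((\gamma-1)b_N(\tau_N-1)-2\bigr)(1,0).$$
Since $(\gamma-1)b_N(\tau_N-1)\ge\frac3N\cdot0.99\,(N-\frac54)>2$, this vector is normal to $P$ at $x_0$. Thus $x_N\to x_0$ also satisfies (1). ∎

## 4 The Critical Step Size of $\|\cdot\|_2^p$

We now show that the exponent $1/4$ in Theorem 3.1 is optimal. Let $h=\frac1p|\cdot|^p$. We call $w(x)=|x|^{p-2}$ the *level* of $x$, so that $\nabla h(x)=w(x)x$. Until Theorem 4.1, we assume that
$$\beta=cp^{-1/4},\qquad1\le\gamma\le1+\beta,$$
where $c\in(0,1]$ is a small absolute constant, fixed in Proposition 4.1. We also assume that $p$ is sufficiently large in terms of $c$. *No implied constant depends on $c$.*

A step $x\to y$ is a *jump* if $D(x,y)<2\beta D(y,x)$, and it is *regular* otherwise. By (3),
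$$F(x)-F(y)\ge\tfrac14D(x,y)\ \text{ for regular steps},\qquad F(y)-F(x)\le\beta D(y,x)\ \text{ for all steps}.\tag{6}$$
Write $w_k=w(x_k)$, $J_k=J(x_k,x_{k+1})$ and, for positive levels, $a_k=\log(w_{k+1}/w_k)$. The proof has four parts.

- **R1** A jump from level $1$ ends below level $2\beta$ and has $J_k\ge1/(2p)$.
- **R2** While the level rises again, the objective gap decays like $w_k^{-2}$, up to a small error.
- **R3** Along short steps, $J_kw_{k+1}^3$ cannot increase, up to explicit error terms.
- **R4** The levels of successive jumps decay geometrically.

Informally, an orbit that returns to level $1$ after a jump has slowed down to $J_k\approx\beta^4$, while another jump requires $J_k\gtrsim1/p$.

Moving an affine function from $f$ to $g$ does not change the iterates. We may thus assume that $f(0)=0$ and $\nabla f(0)=0$, so that $0\le f\le h$. We can then write
$$\nabla f(x)=w(x)(\lambda x+\nu),\qquad\nu\perp x,\quad0\le\lambda\le1,\quad|\nu|^2\le\frac{\lambda|x|^2}{p-1},\tag{7}$$
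with $\lambda=0$ and $\nu=0$ if $x=0$. The bounds on $\lambda$ follow from monotonicity of $\nabla f$ and $\nabla(h-f)$. The bound on $\nu$ is Lemma 2.1 on the segment $[0,x]$.

We may also rescale freely: replacing $(f,g,x_k)$ by $(r^{-p}f(r\,\cdot),r^{-p}g(r\,\cdot),x_k/r)$ preserves admissibility, the iteration and the set of jumps.

### Jumps (R1)

Let $\delta(z)=1-|z|^2$. We call $z\in\operatorname{dom}g$ *deep* if $\delta(z)\ge1/(20\beta p)$. A deep point satisfies $w(z)\le e^{-1/(80\beta)}\le1/p$.

**Lemma 4.1:** *(i) For all $x,y$, with the minimum read as $1$ if $x=0$,*
$$D(x,y)\ge\tfrac12w(y)|x-y|^2,\qquad D(x,y)\ge\min\{1,w(y)/w(x)\}\,D(y,x).$$

*(ii) A jump $x\to y$ satisfies $w(y)<2\beta w(x)$ and $D(y,x)\le w(x)\langle x,x-y\rangle\le2|x|^p$.*

*(iii) If a jump starts at $x$ with $|x|=1$, then $J(x,y)\ge1/(2p)$, and there is a deep point $z$ with $F(z)\le F(x)-1/(2p)$.*

*Proof.* (i) Let $\varphi(t)=(2t)^{p/2}/p$, $s=|x|^2/2$ and $t=|y|^2/2$. Then
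$$D(x,y)=\tfrac12w(y)|x-y|^2+D_\varphi(s,t).$$
Here $D_\varphi(s,t)$ is the integral of $|s-\tau|\varphi''(\tau)$ over the interval between $s$ and $t$, and $\varphi''$ is nondecreasing. If $t\ge s$, it is at least $D_\varphi(t,s)$. If $t<s$, it is at least $(|y|/|x|)^{p-4}D_\varphi(t,s)$. Both claims follow.

(ii) The first claim follows from (i). The second follows from $|y|\le|x|$.

(iii) Put $r=|y|$ and $\bar w=w(y)<2\beta$. Then
$$pD(x,y)\ge1-r^p-pr^{p-1}(1-r)\ge1-\bar w-2\bar w\log(1/\bar w)\ge\tfrac12.$$
Hence $T:=\langle x,x-y\rangle\ge D(y,x)\ge1/(4\beta p)$, and $J(x,y)\ge T-1/p\ge(1-4\beta)T$.

Let $z=x+t(y-x)$ with $tT=1/(20\beta p)$, so that $t\le1/5$. Since $|y-x|^2\le2T$, we have $|z|^2\le1-tT$, and $z$ is deep. Convexity of $g$, the bound $D_f\le D$ and (4) give
$$F(z)-F(x)\le-\frac t\gamma J(x,y)+D(z,x)\le5\beta tT-\frac1p+h(z)\le-\frac1{2p}.\qquad∎$$

### Regular Steps (R2)

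For a step $x\to y$, write $w=w(x)$, $\bar w=w(y)$ and $d=y-x$. With $\lambda,\nu$ as in (7), put
$$\theta=\gamma\lambda,\qquad b=(1-\theta)w,\qquad v=(1-\theta)d+\gamma\nu.$$
Then $|v|\le|d|+\gamma|\nu|$ and $\nabla h(y)-\nabla h(x)+\gamma\nabla f(x)=(\bar w-b)y+wv$. So (4) reads
$$\gamma\bigl(g(y)-g(z)\bigr)\le-\frac{\bar w-b}2\bigl(|z-y|^2+|y|^2-|z|^2\bigr)+w\langle v,z-y\rangle.\tag{8}$$
If $\bar w>b$, completing the square gives
$$\gamma\bigl(g(y)-g(z)\bigr)\le\frac{w^2|v|^2}{2(\bar w-b)}-\frac{\bar w-b}2\bigl(|y|^2-|z|^2\bigr).\tag{9}$$

**Lemma 4.2:** *Let $x\to y$ be regular and let $z$ be deep.*

*(i) If $w\le1$ and $\bar w\ge\max\{2w,\frac12\}$, then*
$$F(y)-F(z)+\tfrac1{20}\delta(z)\lesssim w^2\bigl(F(x)-F(y)\bigr)+1/p.$$

*(ii) If $\bar w\ge w\ge\frac14$, then $T:=\langle x,x-z\rangle$ satisfies $T\ge\delta(z)/4$ and $|x-z|^2\le2T$, and*
$$\gamma\bigl(F(y)-F(z)+D_f(z,x)\bigr)+(\bar w-w)T\le2\sqrt{\bar wJ(x,y)T}.$$

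*Proof.* (i) We have $\bar w-b\ge\bar w/2$ and $|y|^2\ge1-2/p\ge|z|^2$. By (9) and $0\le f\le h$,
$$F(y)-F(z)\le2w^2|v|^2-\bar w\Bigl(\frac{|y|^2-|z|^2}8-\frac{|y|^2}p\Bigr).$$
The expression in parentheses is at least $\delta(z)/8-2/p\ge\delta(z)/10$. By Lemma 4.1(i), (6) and (7), $|v|^2\lesssim F(x)-F(y)+1/p$.

(ii) The bounds on $T$ follow from $2T=|x-z|^2+|x|^2-|z|^2$ and $|x|^2\ge1-3/p$. In the first line of (2), the last two terms have a nonpositive sum. Now insert $\nabla h(y)-\nabla h(x)=\bar wd+(\bar w-w)x$, and use $\bar w|d|^2\le2J(x,y)$. ∎

**Lemma 4.3:** *Let $z$ be deep and let $E_k=F(x_k)-F(z)$. Suppose that $l\ge i$, that $E_i\le6$, and that steps $i,\dots,l-1$ are regular. Then*
$$E_l\min\{w_l,1\}^2\lesssim(E_i)_+w_i^2+1/p.$$

*Proof.* Let $\eta=K/p$ for a large absolute constant $K$, and define
$$G(x)=\gamma\bigl(g(x)-F(z)\bigr),\qquad Q(x)=w(x)^2\bigl(G(x)-\eta\bigr).$$
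We claim that each of the given steps $x\to y$ with $w,\bar w\le2$ satisfies
$$Q(y)\le\max\{Q(x),4\eta\}.\tag{10}$$
Put $A=G(y)\le12$. The claim is immediate if $A\le2\eta$ or $|y|\le|z|$, so assume neither.

If $\bar w\le w/2$, then $F(y)\le F(x)$ gives $G(x)\ge A-\gamma h(x)\ge A-\eta/2$. Thus $G(x)-\eta\ge(A-\eta)/2$, and (10) follows.

Now let $\bar w>w/2$. Put $s=(\bar w+b)/2$ and $\sigma=\eta/(2A)<1/4$. Then $s>0$ and $w/5\le s\le2$. By (9), $2(\bar w-b)A\le w^2|v|^2$, an inequality which is trivial if $\bar w\le b$. Multiply it by $s(1-2\sigma)$ and use $|v|^2\le(1+\sigma)|d|^2+(1+\sigma^{-1})\gamma^2|\nu|^2$ to get
$$(\bar w^2-b^2)(A-\eta)\le w^2s\bigl((1-\sigma)|d|^2+\gamma^2|\nu|^2/\sigma\bigr).$$
Applying (8) with $x$ in place of $z$ gives
$$G(x)-G(y)\ge s|d|^2+\gamma w\langle\nu,d\rangle+\frac{\bar w-b}2\bigl(|y|^2-|x|^2\bigr).$$
Since $(\bar w-w)(|y|^2-|x|^2)\ge0$, these two inequalities show that $Q(x)-Q(y)$ is at least $w^2$ times
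$$\Bigl(s\sigma|d|^2-\gamma w|\nu||d|-\frac{s\gamma^2|\nu|^2}\sigma\Bigr)+\frac{\theta w}2\bigl(|y|^2-|x|^2\bigr)+\theta(2-\theta)(A-\eta).$$
The first term is at least $-O(|\nu|^2/\sigma)\ge-O(\theta A/K)$, by (7). The second is at least $-O(\theta/p)\ge-O(\theta A/K)$, since $\bar w>w/2$. The third is at least $\theta A/4$. For large $K$ this proves (10).

Since $E_k$ is nonincreasing, the lemma is trivial if $w_i\ge1$. Otherwise we may stop at the first index with level at least $1$, and so assume that $w_k<1$ for $i\le k<l$. By (10) and $0\le f\le h$,
$$E_kw_k^2\lesssim(E_i)_+w_i^2+1/p$$
for $i\le k<l$, and also for $k=l$ if $w_l\le2$. If $w_l>2$ and $E_l>0$, Lemma 4.2(i) gives $E_l\lesssim w_{l-1}^2E_{l-1}+1/p$, which completes the proof. ∎

### Short Steps (R3)

For $x_{k+1}\ne0$, we measure the length of step $k$ by $\varepsilon_k=(pJ_k/|x_{k+1}|^p)^{1/2}$. It will be essential that the error terms below vanish when the level is constant.

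**Lemma 4.4:** *There is an absolute constant $\varepsilon_*\in(0,1]$ with the following property. If $x_k\ne0$ and $0<\varepsilon_{k-1}\le\varepsilon_*$, then $J_k\lesssim J_{k-1}$, $|a_{k-1}|+|a_k|\lesssim\varepsilon_{k-1}$, and*
$$\frac{J_k}{J_{k-1}}-1\le-\frac52a_{k-1}-\frac12a_k+2\gamma\frac{\langle\nabla f(x_k)-\nabla f(x_{k-1}),x_k\rangle}{|x_k|^p}+O\Bigl(\frac{(a_{k-1})_+^3}{\varepsilon_{k-1}^2}+\rho_k\Bigr),\tag{11}$$
*where $\rho_k=a_{k-1}^2+a_k^2+(|a_{k-1}|+|a_k|)/p$.*

*Proof.* Rescale so that $x=x_k$ has norm $1$. Write $x_{k-1}=x-d$ and $x_{k+1}=x+d'$. Abbreviate $J=J_{k-1}$, $J'=J_k$, $\varepsilon=\sqrt{pJ}$, $\rho=\rho_k$ and $q=p-2$, and put
$$\Delta=\nabla h(x)-\nabla h(x-d),\qquad W=\nabla f(x)-\nabla f(x-d).$$
By (1) and monotonicity of $\partial g$,
$$J'\le\langle\Delta-\gamma W,d'\rangle.\tag{12}$$

*Size of the steps.* Let $\|v\|_x^2=\langle\nabla^2h(x)v,v\rangle=|v|^2+q\langle x,v\rangle^2$, and let $\|\cdot\|_*$ be the dual norm. If $\|v\|_x\le\eta/\sqrt p$ with $\eta\le1$, then $w(x+v)=1+O(\eta)$, and the direction of $x+v$ differs from $x$ by $O(\eta/\sqrt p)$. For a small absolute $\eta$, it follows that
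$$0.95\,\nabla^2h(x)\preceq\nabla^2h(x+v)\preceq1.05\,\nabla^2h(x)$$
on this ball. Monotonicity of $\nabla h$ along rays then gives, for every $v$,
$$J(x,x+v)\ge0.95\,\|v\|_x\min\{\|v\|_x,\eta/\sqrt p\}.\tag{13}$$
For small $\varepsilon_*$, this shows that $-d$ lies in the ball and that $\|d\|_x,\|\Delta\|_*\lesssim\sqrt J$. By Lemma 2.1,
$$\|W\|_*^2\le1.05\langle W,d\rangle\le1.05\,J.\tag{14}$$
Now (12) and (13) give $\|d'\|_x\lesssim\sqrt J$ and $J'\lesssim J$.

Define $b=\frac q2(1-|x-d|^2)$ and $b'=\frac q2(|x+d'|^2-1)$, so that
$$\langle x,d\rangle=b/q+\tfrac12|d|^2,\qquad\langle x,d'\rangle=b'/q-\tfrac12|d'|^2.\tag{15}$$
Then $|b|+|b'|\lesssim\varepsilon$, $a_{k-1}=b+O(b^2/p)$ and $a_k=b'+O(b'^2/p)$. This proves the first two claims.

*The term containing $\Delta$.* In $\mathbb R^{n+1}$, let $X=(d,b/\sqrt q)$, $X'=(d',b'/\sqrt q)$ and $Y=X'-X$. We have
$$\Delta=\tfrac12(1+w_{k-1})d+(1-w_{k-1})(x-\tfrac12d),\qquad1-w_{k-1}=b\bigl(1-\tfrac12b+O(\rho)\bigr).$$
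These formulas, their analogues for step $k$, and (15) give
$$J=\bigl(1-\tfrac12b+O(\rho)\bigr)|X|^2,\qquad J'=\bigl(1+\tfrac12b'+O(\rho)\bigr)|X'|^2,$$
$$\langle\Delta,d'\rangle=(1-\tfrac12b)\langle X,X'\rangle-\tfrac12b\langle d+d',d'\rangle+O(\rho J).$$
Up to an error $O(|b|J+\sqrt J|Y|)$, each of $|X|^2$, $|X'|^2$ and $\langle X,X'\rangle$ equals $J$. Up to the same error, each of $\frac12\langle d+d',d'\rangle$ and $\tau:=\frac12(|d|^2+|d'|^2)$ equals $J-b^2/q$. Hence
$$2\langle\Delta,d'\rangle-J-J'=-|Y|^2-\bigl(\tfrac52b+\tfrac12b'\bigr)J+2b^3/q+O\bigl(\rho J+\sqrt{\rho J}\,|Y|\bigr).\tag{16}$$

*The term containing $W$.* Let $r=\langle W,x\rangle$ and $V=(W-rx,r/\sqrt q)$. By (15),
$$\langle W,d'\rangle=\langle W,d\rangle+\langle V,Y\rangle-\tau r.$$
Since $\|W\|_*^2=|W-rx|^2+r^2/(p-1)$, (14) gives $\langle W,d\rangle\ge0.9|V|^2$. Also $|r|\le\sqrt q|V|$ and $|b|/\sqrt q\lesssim\sqrt J$, so the estimate for $\tau$ yields
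$$\langle W,d'\rangle\ge0.9|V|^2-|V||Y|-rJ-O\bigl(\sqrt{\rho J}\,|V|+\varepsilon|Y||V|\bigr).\tag{17}$$

Combining (12), (16) and (17), we obtain
$$\begin{aligned}J'-J\le{}&\bigl(-\tfrac52b-\tfrac12b'+2\gamma r\bigr)J+2b^3/q-\bigl(|Y|^2-2\gamma|Y||V|+1.8\gamma|V|^2\bigr)\\&+O\bigl(\rho J+\sqrt{\rho J}\,(|Y|+|V|)+\varepsilon|Y||V|\bigr).\end{aligned}$$
The quadratic form in $|Y|$ and $|V|$ is uniformly positive definite for $\gamma\in[1,1.1]$. For small $\varepsilon_*$, it absorbs the mixed error terms at the cost of $O(\rho J)$. Dividing by $J$ proves (11). ∎

### The Levels of Successive Jumps (R4)

**Proposition 4.1:** *Let $c$ be sufficiently small and $p$ sufficiently large in terms of $c$. If $k_1<k_2<k_3$ are the indices of three consecutive jumps, then*
$$w_{k_3}\le\tfrac12\max\{w_{k_1},w_{k_2}\}.$$

*Proof.* Suppose not, and rescale so that $w_{k_3}=1$ and $w_{k_1},w_{k_2}<2$. Let $z$ be the deep point given by Lemma 4.1(iii) for step $k_3$, and put $E_k=F(x_k)-F(z)$. For $k_2<k\le k_3$, the sequence $E_k$ is nonincreasing and at least $1/(2p)$.

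*Step 1: the objective gap.* For $k\in\{k_1,k_2\}$, (2) gives
$$E_{k+1}\le D(z,x_k)+\beta D(x_{k+1},x_k)\le6.$$
Let $w=w_{k_2}$ and $H=D(x_{k_2+1},x_{k_2})$. Lemmas 4.1(ii) and 4.3, followed by (6), give
$$E_{k_2}\lesssim\beta^2/w^2,\qquad E_{k_2+1}\lesssim\beta^2/w^2+\beta H.$$
Since $w_{k_2+1}\le2\beta w$ and $\beta^4\le1/p$, a second application of Lemma 4.3 yields
$$E_k\min\{w_k,1\}^2\lesssim\mathcal E:=1/p+\beta^3w^2H\qquad(k_2<k\le k_3).\tag{18}$$

We claim that there is a deep point $z'$ such that, with $\delta=\delta(z')$,
$$F(z')-F(z)\lesssim\beta\delta,\qquad\mathcal E\lesssim1/p+\beta^3\delta\lesssim\beta\delta.\tag{19}$$
If $w^2H\le\beta$, take $z'=z$. Otherwise, take $z'=\frac12(x_{k_2}+x_{k_2+1})$. Convexity then gives $F(z')-F(z)\lesssim\beta H$, and by Lemma 4.1(ii),
$$|x_{k_2}|^2-|z'|^2\ge\tfrac12\langle x_{k_2},x_{k_2}-x_{k_2+1}\rangle\ge H/4.$$
As $|x_{k_2}|^2\le1+2/p$ and $H>\beta/4$, we get $\delta\ge H/5\ge1/(20\beta p)$. This proves (19).

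*Step 2: the final ascent.* Let $m$ be the last index in $(k_2,k_3)$ with $w_m<1/4$. It exists because $w_{k_2+1}<4\beta$. If $w_{m+1}>1/2$, then Lemma 4.2(i) for $z'$, together with (18) and (19), gives $\delta\lesssim\beta\delta$. This is false for large $p$. Hence $1/4\le w_{m+1}\le1/2$.

Let $I=\{m+1,\dots,k_3-1\}$ and $I_+=\{k\in I\mid a_k>0\}$. Every $J_k$ with $k\in I$ is positive, since otherwise the iterates would be constant from then on. By Lemma 4.1(i), (6) and (18),
$$\sum_{k\in I,\ a_k\ge-1}J_k\lesssim E_{m+1}\lesssim\mathcal E.\tag{20}$$

Let $k\in I_+$. Lemma 4.2(ii) for $z'$, with (19) and (20), gives
$$1-e^{-a_k}\lesssim\sqrt{\frac{J_k}{w_{k+1}\delta}}+\frac\beta{w_{k+1}}\lesssim\sqrt\beta.\tag{21}$$
In particular, $a_k\le1$ and $a_k\asymp1-e^{-a_k}$.

Next apply Lemma 4.2(ii) to $z$. Maximizing over $T$ shows that
$$E_{k+1}\lesssim J_k/a_k\lesssim(E_k-E_{k+1})/a_k.$$
Since $a_k\le1$, this implies $a_k\lesssim\log(E_k/E_{k+1})$. Summing over $I_+$ and using $\sum_Ia_k\ge0$, we get
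$$\sum_{k\in I}|a_k|\lesssim\log p.\tag{22}$$
It follows that $|x_k|\asymp1$ for $m<k\le k_3$, and so $\varepsilon_k^2\asymp pJ_k/w_{k+1}$ on $I$.

In the same application of Lemma 4.2(ii), we have $pT\gtrsim1/\beta$, and $E_{k+1}$, $D_f(z,x_k)$ and $(w_{k+1}-w_k)T$ are all nonnegative. With $\lambda_k,\nu_k$ as in (7),
$$D_f(z,x_k)\ge-h(x_k)+w_k\bigl(\lambda_kT-|\nu_k|\sqrt{2T}\bigr).$$
Bounding the terms separately gives
$$a_k\lesssim\sqrt\beta\,\varepsilon_k,\qquad\lambda_k\lesssim\sqrt\beta\,(1+\varepsilon_k)\qquad(k\in I_+).\tag{23}$$

*Step 3: some step is very short.* For $k\in I$, put
$$M_k=pJ_kw_{k+1}^3\asymp\varepsilon_k^2w_{k+1}^4.$$
If $k\in I_+$ and $M_k\ge c^2$, then $w_{k+1}^{-3}\le pJ_k/c^2$. Hence (21) and $w_{k+1}\ge1/4$ give
$$w_k^{-2}-w_{k+1}^{-2}\lesssim a_kw_{k+1}^{-2}\lesssim c^{-2}pJ_k\bigl((p\delta)^{-1/2}+\beta\bigr).$$
By (19) and (20), the sum over all such $k$ is at most an absolute constant times
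$$c^{-2}(1+p\beta^3\delta)\bigl((p\delta)^{-1/2}+\beta\bigr)\lesssim c^{-2}\bigl(\sqrt\beta+\sqrt p\,\beta^3+p\beta^4\bigr)\lesssim c^2.$$
The last bound uses $p\beta^4=c^4$ and that $p$ is large. For small $c$ we therefore have
$$\sum_{k\in I_+,\ M_k\ge c^2}\bigl(w_k^{-2}-w_{k+1}^{-2}\bigr)\le1.\tag{24}$$
But $w_{m+1}^{-2}\ge4$ and $w_{k_3}^{-2}=1$. So there is an index $j\in I$ with $M_j<c^2$. Let $j$ be the last one.

*Step 4: the steps remain short.* By Lemma 4.4, we can fix an absolute constant $M^*>0$ such that $k\in I$ and $M_k\le M^*$ imply $\varepsilon_k\le\varepsilon_*$ and $|a_k|,|a_{k+1}|\le1$. We take it so small that $M_{k_3-1}\le M^*$ would also imply $J_{k_3}<1/(2p)$. Lemma 4.1(iii) then gives $M_{k_3-1}>M^*$.

Assume that $c^2<M^*$, and let $l\in I$ be the first index after $j$ with $M_l>M^*$. Then (11) holds for $j<k\le l$. We bound the sums of its terms.

For $j\le k\le l$, Lemma 4.4 gives $|a_k|\le1$ and $|a_k|\lesssim w_k^{-2}$. Thus $a_k^2\lesssim|w_{k+1}^{-2}-w_k^{-2}|$. The sequence $w_k^{-2}$ stays in $[0,16]$, and by (24) its total decrease after step $j$ is at most $1$. Hence $\sum_{k=j}^la_k^2\lesssim1$. Together with (22) and (23), this gives
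$$\sum_{k=j+1}^l\Bigl(\rho_k+\frac{(a_{k-1})_+^3}{\varepsilon_{k-1}^2}\Bigr)\lesssim1+\frac{\log p}p+\beta\log p\lesssim1.$$

For the gradient term, let $\psi_k=D_f(0,x_k)/|x_k|^p\in[0,\lambda_k]$. The identity
$$\langle\nabla f(x_k)-\nabla f(x_{k-1}),x_k\rangle=D_f(0,x_k)-D_f(0,x_{k-1})+D_f(x_k,x_{k-1})$$
implies
$$\frac{\langle\nabla f(x_k)-\nabla f(x_{k-1}),x_k\rangle}{|x_k|^p}\le\psi_k-\psi_{k-1}+2\lambda_{k-1}(a_{k-1})_++O(J_{k-1}).$$
By (20), (22) and (23), the sum over $j<k\le l$ is at most $1+O(\sqrt\beta\log p+\mathcal E)=O(1)$.

Summing (11) and using $\log t\le t-1$, we conclude that
$$\log\frac{J_l}{J_j}\le-3\sum_{k=j+1}^la_k+O(1)=-3\log\frac{w_{l+1}}{w_{j+1}}+O(1).$$
Hence $M^*<M_l\lesssim M_j<c^2$. Neither $M^*$ nor the implied constant depends on $c$, so this is a contradiction for small $c$. ∎

**Theorem 4.1:** *There is an absolute constant $c>0$ with the following property. Let $p\ge2$, $n\ge1$, $h=\frac1p\|\cdot\|_2^p$ and $0<\gamma\le1+cp^{-1/4}$. For every admissible pair and every starting point, NoLips converges to a minimizer of $F$, and $\sum_{k\ge1}(F(x_k)-\min F)<\infty$.*

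*Proof.* By Proposition 2.2, we may assume that $\gamma>1$. Fix $c$ and $p_0$ such that Proposition 4.1 holds for $p\ge p_0$. For these $p$, the levels of successive jumps decay geometrically. By Lemma 4.1(ii), the sum of $D(x_{k+1},x_k)$ over all jumps is finite. By (6), the total increase of $F$ is then finite, and each regular step decreases $F$ by at least $\frac\beta2D(x_{k+1},x_k)$. Since $F$ is bounded below, $\sum_kD(x_{k+1},x_k)<\infty$, and Proposition 2.2 applies.

To cover $2\le p<p_0$, decrease the constant in the statement until $cp^{-1/4}\le1/(2p)$ on this range. Then use $\alpha(h)>1/(2p)$ from [9] and Proposition 2.2. ∎

**Corollary 4.1:** *There are absolute constants $c,C>0$ such that, for all $p\ge2$ and $n\ge2$,*
$$1+cp^{-1/4}\le\gamma^\star(\|\cdot\|_2^p)\le1+Cp^{-1/4}.$$

*Proof.* The lower bound is Theorem 4.1. Let $N=\lfloor(p-1)^{1/4}/10\rfloor$. If $N\ge4$, the upper bound follows from Theorem 3.1. Otherwise $p$ is bounded, and it follows from $\gamma^\star\le2$. ∎

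## 5 The Critical Step Size of $\|\cdot\|_p^p$

For the separable reference function, different coordinates can overshoot at different times. The orbit then need not slow down, and cycles appear at much smaller step sizes.

**Theorem 5.1:** *There is an absolute constant $C$ such that, for all $p\ge2$ and $n\ge2\lceil p\rceil+2$,*
$$1+\frac1{2p}<\gamma^\star(\|\cdot\|_p^p)\le1+\frac Cp.$$

*Proof.* The lower bound follows from [9] and Proposition 2.2. For the upper bound, let $N=\lceil p\rceil$, $q=p-1$ and $h_1(t)=|t|^p/p$. We may take $n=2(N+1)$, since further coordinates can be fixed at zero.

We first construct a function of two variables in which $t$ switches on the curvature in $s$. Let $\varphi(0)=\psi(0)=0$ and
$$\varphi'(s)=(s_+^q-1)_+,\qquad\psi'(s)=\bigl(\min\{s_+^q,2-s_+^q\}\bigr)_+.$$
Let $t_*=1+3\pi/q$. Define $\chi(t)=\sin^2(q(t-1)/6)$ on $[1,t_*]$, extended by $0$ to the left and by $1$ to the right. Put
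$$\Phi(s,t)=\varphi(s)+\chi(t)\psi(s)+\tfrac12h_1(t).$$
The gradient of $\Phi$ is locally Lipschitz, and almost everywhere
$$0\le\psi\le\frac2q,\qquad\psi'(s)^2\le\frac2qh_1''(s),\qquad\chi'^2=\frac{q^2}9\chi(1-\chi),\qquad|\chi''|\le\frac{q^2}{18}.$$
Since $h_1''\ge q$ on $[1,t_*]$, it follows that
$$\tfrac14h_1''(t)\le\Phi_{tt}\le\tfrac34h_1''(t),\qquad\Phi_{st}^2\le\tfrac14\chi(1-\chi)h_1''(s)h_1''(t).$$
Where $\psi'\ne0$, the entry $\Phi_{ss}$ equals $\chi h_1''(s)$ or $(1-\chi)h_1''(s)$. Elsewhere $\Phi_{st}=0$ and $\Phi_{ss}\in\{0,h_1''(s)\}$. Hence both $\Phi$ and $h_1(s)+h_1(t)-\Phi$ are convex.

For $i\in\{0,\dots,N\}$, let $y_i=(s_i,t_i)$, where $s_i=(i/N)^{1/q}$, $t_i=1$ for $i<N$, and $t_N=t_*$. With indices taken modulo $N+1$, define
$$x_k=(y_k,y_{k+1},\dots,y_{k+N}).$$
Let $f$ be the sum of $\Phi$ over the $N+1$ blocks, and let $g$ be the indicator function of $\operatorname{conv}\{x_0,\dots,x_N\}$. This pair is admissible. Put
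$$r_i=(s_i^q,t_i^q)-(s_{i-1}^q,t_{i-1}^q)+\gamma\nabla\Phi(y_{i-1}).$$
By (1), the sequence $(x_k)$ is a periodic orbit provided that
$$\sum_{i=0}^N\langle r_i,y_{i+j}-y_i\rangle\ge0\qquad(1\le j\le N).\tag{25}$$

Let $\gamma\in[1+1/N,2]$. The first coordinate of $r_i$ equals $1/N$ for $i\ne0$ and $\gamma-1$ for $i=0$. The first coordinates therefore contribute $(\gamma-1-1/N)s_j$ to (25), and $s_j\ge N^{-1/q}\ge1/3$.

The second coordinate of $r_i$ is $t_i^q-(1-\gamma/2)t_{i-1}^q$, which is at most $e^{3\pi}$ in absolute value. Only two of the differences $t_{i+j}-t_i$ are nonzero, so the second coordinates contribute at least $-6\pi e^{3\pi}/q$. Thus (25) holds whenever
$$1+\frac1N+\frac{18\pi e^{3\pi}}q\le\gamma\le2.$$
If this range is empty, the upper bound follows from $\gamma^\star\le2$. ∎
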